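# Sharp Exponential and Entropic Bounds on the Average Length of Codes with a Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prefix-free codes over $k\ge2$ letters and a space that may occur only as the last symbol of a codeword. Bruno and Vaccaro constructed such codes with average length within one of the optimum. We determine how far their codes can be improved on blocks of length $N$ from a fixed non-uniform memoryless source $P$ with a finite alphabet. The largest possible improvement is $\exp(-N D(P_{\alpha^*}\|P)+o(N))$, where $P_\alpha$ is proportional to $P^\alpha$. For non-lattice sources, $\alpha^*=\log_{k+1}k$. For lattice sources, $\alpha^*$ depends on the span of the lattice through a devil's staircase. We also give an entropic lower bound on the optimal average length that is best possible above an explicit entropy threshold, and we find the exact limit of the worst-case redundancy as the largest probability tends to zero.

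## 1. Introduction

A delimiter relieves the words of a text of the task of marking their own ends: if every word is followed by a space, the words only need to be distinct. Codes with a delimiter, whose capacity was studied by Jaynes [2], are therefore close relatives of *one-to-one codes*. The average length of the latter has been bounded in terms of the entropy [3–5], and its asymptotics for memoryless sources were found by Szpankowski and Verdú [6] (see also [7]).

Bruno and Vaccaro [1] considered prefix-free codes in which the final space is optional. They start from an optimal one-to-one code, of average length $L_+$, and append a space only where the prefix condition requires it. If $L_{BV}$ is the resulting average length and $L_\sqcup$ is the optimum, then
$$L_+\le L_\sqcup\le L_{BV}\le L_++1 .$$
From refinements of these inequalities, they derived entropic bounds on $L_\sqcup$.

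Here we determine how much room these results leave. Our main result (Theorem 4) is that, for blocks of length $N$ from a fixed non-uniform memoryless source $P$ on a finite alphabet,
$$\lim_{N\to\infty}-\frac1N\ln\,(L_{BV}-L_\sqcup)=D(P_{\alpha^*}\|P)\in(0,\infty).$$
Thus, for large $N$, the code of [1] is never optimal, but no code improves on it by more than an exponentially small amount. The proof consists of a lower bound for all codes and a construction that matches its exponent.

For non-lattice sources, $1/\alpha^*=\log_k(k+1)$. This is the Zipf exponent of random typing on $k+1$ equally likely keys [8]. For lattice sources, which include all non-uniform binary sources, $\alpha^*$ is governed by a devil's staircase (Theorem 6). Arithmetic properties of the source are known to affect the bounded redundancy of Huffman block codes [9]. In our problem, they affect the exponent itself.

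The same method sharpens the entropic bounds. Let $H_k$ be the $k$-ary entropy and $p_1$ the largest probability of an arbitrary finite source. The part of the lower bound of [1] that depends only on the entropy is $H_k-\log_k(eH_k)+o(1)$ as $H_k\to\infty$. We raise it asymptotically by one, with a bound that is best possible for $H_k\ge 1+(k+1)\log_k(k+1)$ (Theorem 2). As $p_1\to0$, the upper bounds of [1] are at least $H_k-o(1)$. We find the exact limit of the worst case of $L_\sqcup-H_k$, which is about $-1.414$ for $k=2$ (Theorem 5). This is the analogue of Gallager's constant $0.086\ldots$ for Huffman codes [10].

Section 2 compares $L_\sqcup$ with $L_+$ for arbitrary sources. Sections 3 and 4 contain the lower and upper bounds, respectively. Section 5 describes the exponent of lattice sources.

## 2. Comparing Codes with a Space and One-to-One Codes

Fix $k\ge2$. A *code with a space* is a prefix-free subset of $\{0,\dots,k-1\}^+\cup\{0,\dots,k-1\}^+\sqcup$. We call a codeword *bare* if it has no space. Let $\mathbf p=(p_1,\dots,p_n)$ be a distribution with $p_1\ge\dots\ge p_n>0$, and set $p_i=0$ for $i>n$. Define
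$$T(r)=\sum_{i>r}p_i,\qquad A_l=k+\dots+k^{l-1}=\frac{k^l-k}{k-1}\quad(l\ge1),$$
so that $A_1=0$.

Suppose that a set of non-empty words has $M_l$ words of length at most $l$. Assigning shorter words to likelier symbols gives average length $1+\sum_{l\ge1}T(M_l)$, a sum that is infinite if there are fewer than $n$ words. This level-by-level form of the cost is standard (see, e.g., [11]). For the set of all non-empty $k$-ary strings, it gives
$$L_+=\sum_{l\ge1}T(A_l).$$
We will study
$$G=L_++1-L_\sqcup ,$$
the largest saving that can be obtained over the code that puts a space after *every* word.

An example shows what is at stake. For $k=2$, the words $w\sqcup$ give $(M_2,M_3,M_4,M_5)=(2,6,14,30)$. If we introduce the bare word $00$, we must discard all its extensions, and the counts become $(3,6,12,24)$. We gain one word at one level and suffer growing losses at deeper levels. The next lemma describes this exchange in general.

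Call a finitely supported sequence $b=(b_1,b_2,\dots)$ of non-negative integers *admissible* if $\sum_jb_jk^{-j}\le1$, and put
$$M_l(b)=A_l+b_l-\sum_{j<l}A_{l-j}\,b_j. \tag{1}$$

**Lemma 1.** *For every admissible $b$, there is a code with a space, possibly infinite, with exactly $M_l(b)$ words of length at most $l$ for every $l$. Every finite code with a space is contained in such a code. Consequently,*
$$L_\sqcup=1+\min_{b\text{ admissible}}\ \sum_{l\ge1}T(M_l(b)).$$

*Proof.* By Kraft's theorem, $b$ is admissible exactly when some finite $k$-ary prefix-free set $B$ has $b_j$ words of each length $j$. Add to $B$ all words $w\sqcup$ such that $w$ is non-empty and no prefix of $w$, including $w$ itself, belongs to $B$. The resulting set is prefix-free, and it contains every code whose set of bare words is $B$.

There are $k^r-\sum_{j\le r}b_jk^{r-j}$ eligible strings $w$ of length $r$. Summing over $1\le r<l$ gives $A_l-\sum_{j<l}b_j(1+A_{l-j})$. Adding the $\sum_{j\le l}b_j$ bare words gives (1). ∎

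**Lemma 2.** *Let $t_j=p_{A_j+1}$ and $\Delta_j=t_j-\sum_{s\ge2}A_st_{j+s}$. Then*
$$G\le\max_{j\ge1}k^j\Delta_j. \tag{2}$$
*Moreover, for all integers $j\ge1$ and $1\le r\le k^j$,*
$$G\ge r\Big(p_{A_j+r}-\sum_{s\ge2}A_s\,p_{A_{j+s}-rA_s+1}\Big). \tag{3}$$

*Proof.* Since $\mathbf p$ is ordered, all non-negative integers $a,a'$ satisfy
$$T(a)-T(a')\le p_{a+1}(a'-a).$$
For an optimal $b$, we therefore have
$$G=\sum_l\big(T(A_l)-T(M_l(b))\big)\le\sum_lt_l\big(M_l(b)-A_l\big)=\sum_j(b_jk^{-j})\,k^j\Delta_j .$$
The maximum in (2) is non-negative, because $\Delta_j=0$ for large $j$. Hence admissibility gives (2).

For (3), use $r$ bare words, all of length $j$. At level $j$, the tail $T$ decreases by at least $rp_{A_j+r}$. At level $j+s$, it increases by at most $rA_sp_{A_{j+s}-rA_s+1}$. The levels below $j$ are unchanged. ∎

The code of [1] assigns the first $n$ non-empty strings in radix order to the symbols, shorter strings going to likelier symbols. It then appends a space to each codeword that is a prefix of another. The assignment among strings of equal length will not matter.

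**Lemma 3.** *We have $0\le L_++1-L_{BV}\le T(\lfloor n/(2k^2)\rfloor)$.*

*Proof.* The middle quantity is the total probability of the bare words. Let $h$ be the largest length in the one-to-one code, so that $n\le A_{h+1}<2k^h$. If $h\le2$, the right-hand side is $1$. If $h\ge3$, all words of length at most $h-2$ receive a space. They encode the first $A_{h-1}\ge k^{h-2}>n/(2k^2)$ symbols. ∎

## 3. Lower Bounds on the Optimal Average Length

We begin with memoryless sources. Let $P$ be a non-uniform distribution with positive entries on a finite alphabet $\mathcal X$. We take $\mathbf p$ to be the ordered list of the $n=|\mathcal X|^N$ probabilities of $P^N$.

The source is *lattice* if, for some $\delta>0$, all the numbers $\ln(P(a)/P(a'))$ belong to $\delta\mathbb Z$. The largest such $\delta$ is its *span*. For a non-lattice source, set $\delta=0$. Write $\lceil v\rceil_\delta=\delta\lceil v/\delta\rceil$ for $\delta>0$, and $\lceil v\rceil_0=v$. With $\kappa=\ln k$, define
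$$\Phi_\delta(\alpha)=\sum_{s\ge2}A_s\,e^{-\lceil s\kappa/\alpha\rceil_\delta},\qquad \alpha^*=\sup\{\alpha\in(0,1):\Phi_\delta(\alpha)\le1\}. \tag{4}$$

**Lemma 4.** *We have $\log_{k+1}k\le\alpha^*<1$, and $\alpha^*=\log_{k+1}k$ if $\delta=0$. Moreover, $\Phi_\delta(\alpha)<1$ for $0<\alpha<\alpha^*$, and $\Phi_\delta(\alpha)>1$ for $\alpha>\alpha^*$.*

*Proof.* For $0<x<1/k$,
$$a(x):=\sum_{s\ge2}A_sx^s=\frac{kx^2}{(1-x)(1-kx)}. \tag{5}$$
This function is increasing, equals $1$ at $x=1/(k+1)$, and diverges as $x\to1/k$. We have $\Phi_0(\alpha)=a(k^{-1/\alpha})$ for $\alpha<1$, and $e^{-\delta}\Phi_0\le\Phi_\delta\le\Phi_0$. Thus $\Phi_\delta$ is finite exactly on $(0,1)$ and diverges as $\alpha\to1$. It is strictly increasing on $(0,1)$, since raising $\alpha$ decreases no term and increases every term with $s$ large enough. The claims follow. ∎

For $\alpha>0$, let $Z(\alpha)=\sum_aP(a)^\alpha$ and $P_\alpha=P^\alpha/Z(\alpha)$. Let $m(\alpha)$ and $\sigma^2(\alpha)>0$ be the mean and variance of $-\ln P$ under $P_\alpha$. In natural units, the entropy of $P_\alpha$ and its divergence from $P$ are
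$$\eta(\alpha)=\ln Z(\alpha)+\alpha m(\alpha),\qquad E(\alpha):=D(P_\alpha\|P)=m(\alpha)-\eta(\alpha).$$
Differentiation gives $m'=-\sigma^2$ and $\eta'=\alpha m'$. In particular, $E$ is positive and strictly decreasing on $(0,1)$.

For a block $\mathbf x$, put $S(\mathbf x)=-\ln P^N(\mathbf x)$, and let
$$R(y)=\#\{\mathbf x:S(\mathbf x)\le y\}.$$
Thus $p_i\ge e^{-y}$ if and only if $i\le R(y)$. Let $\Lambda_N=\mathbb R$ if $\delta=0$. Otherwise, let $\Lambda_N=-N\ln P(a)+\delta\mathbb Z$, which does not depend on the letter $a$. All values of $S$ lie in $\Lambda_N$.

We use Petrov's uniform version [13] of the Bahadur–Ranga Rao theorem [12], applied to sums of independent copies of $\ln P(U)$, with $U$ uniform on $\mathcal X$. It states that, for every compact interval $J\subset(0,\infty)$,
$$R(y)=(1+o(1))\,c(\alpha)\,N^{-1/2}e^{N\eta(\alpha)}, \tag{6}$$
uniformly over $\alpha\in J$ such that $y=Nm(\alpha)\in\Lambda_N$. Here
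$$c(\alpha)=\frac1{\alpha\,\sigma(\alpha)\sqrt{2\pi}}\ \text{ if }\delta=0,\qquad c(\alpha)=\frac{\delta}{(1-e^{-\alpha\delta})\,\sigma(\alpha)\sqrt{2\pi}}\ \text{ if }\delta>0 .$$

**Lemma 5.** *Fix a compact interval $J\subset(0,\infty)$. The following hold uniformly over $y=Nm(\alpha)\in\Lambda_N$ with $\alpha\in J$.*

1. *For bounded $v\ge0$, we have $R(y+v)\le(1+o(1))e^{\alpha v}R(y)$. If also $y+v\in\Lambda_N$, then $R(y+v)=(1+o(1))e^{\alpha v}R(y)$.*
2. *There is a constant $K$ such that, for large $N$ and all $v\ge0$, we have $R(y+v)\le Ke^{\alpha v}R(y)$.*

*Proof.* Suppose that $v$ is bounded and $y+v\in\Lambda_N$. Then $y+v=Nm(\alpha')$ with $\alpha'=\alpha+O(1/N)$. Since $\eta'=\alpha m'$, we have $N(\eta(\alpha')-\eta(\alpha))=\alpha v+O(1/N)$. The asymptotic equality follows from (6), applied to a slightly larger interval. If $y+v\notin\Lambda_N$, round $v$ down to a multiple of $\delta$, which does not change $R(y+v)$.

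For the second claim, the identity $P_\alpha^N(\mathbf x)=Z(\alpha)^{-N}e^{-\alpha S(\mathbf x)}$ gives
$$R(y+v)\le e^{N\eta(\alpha)+\alpha v}\sum_{r\ge0}e^{-\alpha r}\,P_\alpha^N\{y+v-r-1<S\le y+v-r\}.$$
By the Berry–Esseen theorem, these probabilities are uniformly $O(N^{-1/2})$. Comparison with (6) finishes the proof. ∎

We can now bound the average length of every code with a space.

**Theorem 1.** *Let $P$ be as above and let $\alpha^*<\alpha_2<1$. For blocks of any sufficiently large length $N$,*
$$L_\sqcup\ge L_++1-k\,e^{-NE(\alpha_2)}.$$

*Proof.* By (2), it suffices to show that $k^j\Delta_j\le ke^{-NE(\alpha_2)}$ for all $j$. We use the inequality $k^j\le k(A_j+1)$ and distinguish three cases.

*Case 1: $t_j\ge e^{-Nm(2)}$.* The first $A_j+1$ symbols have total probability at most $\varepsilon_N=P^N\{S\le Nm(2)\}$. Since $m(2)<m(1)$, the law of large numbers gives $\varepsilon_N\to0$. We have $k^jt_j\le k\varepsilon_N$. Since $A_{j+2}\le2k^2(A_j+1)$ and $\mathbf p$ is ordered, we also have
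$$1-2k^2\varepsilon_N\le T(A_{j+2})\le\sum_{s\ge2}k^{j+s}t_{j+s}\le k^{j+1}\sum_{s\ge2}A_st_{j+s}.$$
Therefore $k^j\Delta_j\le3k\varepsilon_N-1/k<0$ for large $N$.

*Case 2: $t_j=e^{-y}$, where $y=Nm(\alpha)$ and $\alpha\in[\alpha_2,2]$.* Here $y\in\Lambda_N$ and $A_j+1\le R(y)$. Fix $\alpha_1\in(\alpha^*,\alpha_2)$, and put $v_s=\lceil s\kappa/\alpha_1\rceil_\delta$. By Lemma 4, there is an $s_0$, independent of $N$ and $j$, such that $\sum_{s=2}^{s_0}A_se^{-v_s}>1$. For $2\le s\le s_0$ and large $N$, Lemma 5 gives
$$R(y+v_s)\ge(1-o(1))\,k^{s\alpha_2/\alpha_1}R(y)\ge k^s(R(y)+1)\ge A_{j+s}+1,$$
uniformly in $j$. Hence $t_{j+s}\ge e^{-v_s}t_j$ for these $s$, and so $\Delta_j<0$.

*Case 3: $t_j<e^{-Nm(\alpha_2)}$.* We have $(A_j+1)t_j^{\alpha_2}\le\sum_ip_i^{\alpha_2}=Z(\alpha_2)^N$. Thus
$$k^j\Delta_j\le k(A_j+1)t_j\le kZ(\alpha_2)^Nt_j^{1-\alpha_2}\le ke^{-NE(\alpha_2)}.\qquad∎$$

We return to arbitrary finite sources, with $H_k(\mathbf p)=-\sum_ip_i\log_kp_i$. Combining Lemma 1 with the maximum-entropy argument used for one-to-one codes [4,5] gives a sharp entropic bound. Define the continuous, strictly increasing function
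$$g(L)=\begin{cases}1+(L-1)\log_k(k+1),&1\le L\le k+2,\\ L-1+(L-1)\log_k(L-1)-(L-2)\log_k(L-2),&L\ge k+2.\end{cases}$$

**Theorem 2.** *Every finite source satisfies $L_\sqcup\ge g^{-1}(\max\{1,H_k(\mathbf p)\})$. For every $H\ge1+(k+1)\log_k(k+1)$, there is a sequence of sources with $H_k(\mathbf p)\to H$ and $L_\sqcup\to g^{-1}(H)$. As $H\to\infty$,*
$$g^{-1}(H)=H-\log_k(eH)+1+o(1).$$

*Proof.* Let $1/(k+1)\le x<1/k$, so that $a(x)\ge1$ in (5). By Lemma 1, the lengths $\ell_i$ of an optimal code satisfy, for some admissible $b$,
$$\sum_ix^{\ell_i}\le(1-x)\sum_lM_l(b)x^l=(1-x)\Big(a(x)+(1-a(x))\sum_jb_jx^j\Big)\le\frac{kx^2}{1-kx}.$$
Gibbs' inequality yields
$$H_k(\mathbf p)\le L_\sqcup\log_k\frac1x+\log_k\frac{kx^2}{1-kx}.$$
Choose $x=1/(k+1)$ if $L_\sqcup\le k+2$, and $kx=(L_\sqcup-2)/(L_\sqcup-1)$ otherwise. This gives $H_k(\mathbf p)\le g(L_\sqcup)$, which is the first claim.

Now let $L=g^{-1}(H)\ge k+2$ and $kx=(L-2)/(L-1)$. Give each word $w\sqcup$ with $1\le|w|\le r$ a probability proportional to $x^{|w|}$. As $r\to\infty$, the average length of this code tends to $L$, and the entropy tends to $g(L)$. Together with the first claim, this forces $L_\sqcup\to L$.

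The last claim follows from $g(L)=L-1+\log_k(eL)+o(1)$. ∎

## 4. Upper Bounds on the Optimal Average Length

We first construct codes that match Theorem 1, in the memoryless setting of Section 3. All their bare words have the same length $j$. For a lattice source, the ordered probabilities decrease in steps, and we need the rank $A_j$ to fall shortly before a step. The next lemma provides such a $j$.

**Lemma 6.** *Let $0<\alpha_1<\alpha_2$ and $\varepsilon>0$. For every sufficiently large $N$, there are $\alpha\in[\alpha_1,\alpha_2]$ and $j$ such that $y=Nm(\alpha)\in\Lambda_N$ and*
$$(1+\varepsilon)A_j\le R(y)\le(1+2\varepsilon)A_j .$$

*Proof.* Let $\tau=\delta$ if $\delta>0$, and $\tau=1$ otherwise. Choose $\alpha_0\in(\alpha_1,\alpha_2)$ with $\alpha_0\tau/\kappa$ irrational. Let $I$ be the middle third of the interval $[\ln(1+\varepsilon),\ln(1+2\varepsilon)]$. The non-negative multiples of $\alpha_0\tau$ are dense modulo $\kappa$. Hence there is an $r_0$ such that every translate of $\{r\alpha_0\tau:0\le r\le r_0\}$ meets $I+\kappa\mathbb Z$.

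Take $y_0\in\Lambda_N$ within distance $\tau$ of $Nm(\alpha_0)$, and put $y_r=y_0+r\tau$ for $0\le r\le r_0$. These points correspond to parameters $\alpha_0+O(1/N)$. By Lemma 5,
$$\ln R(y_r)=\ln R(y_0)+r\alpha_0\tau+o(1).$$
For some $r$, some integer $j$ and some $\xi\in I$, we therefore have
$$\ln R(y_r)=j\kappa-\ln(k-1)+\xi+o(1).$$
Since $R(y_r)\to\infty$, we have $j\to\infty$, and so $\ln A_j=j\kappa-\ln(k-1)+o(1)$. Thus $y=y_r$ has the required property. ∎

**Theorem 3.** *Let $P$ be as in Section 3 and let $0<\alpha_1<\alpha^*$. There is a $C>0$ such that, for blocks of any sufficiently large length $N$,*
$$L_\sqcup\le L_++1-CN^{-1/2}e^{-NE(\alpha_1)}.$$
*This bound is met by a code whose bare words all have the same length.*

*Proof.* Fix $\alpha_1<\alpha_2<\alpha_3<\alpha^*$, and let $\gamma=\alpha_2/\alpha_3<1$. Choose $0<\varepsilon<1/6$ with $k^{2(\gamma-1)}<1-3\varepsilon$. Take $\alpha$, $y$ and $j$ from Lemma 6. We use $r=\lfloor\varepsilon A_j\rfloor$ bare words of length $j$, and estimate the terms of (3).

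Since $A_j+r\le R(y)$, we have $p_{A_j+r}\ge e^{-y}$.

For $s\ge2$, let $i_s=A_{j+s}-rA_s+1$. From $rA_s\le\varepsilon k^jA_s\le\varepsilon A_{j+s}$ and $A_{j+s}\ge k^sA_j$, we get
$$i_s>(1-\varepsilon)k^sA_j\ge(1-3\varepsilon)k^sR(y).$$
We claim that, for large $N$,
$$R(y+s\kappa/\alpha_3)<i_s\qquad\text{for all }s\ge2. \tag{7}$$
By part 2 of Lemma 5, the left-hand side is at most $Kk^{\gamma s}R(y)$. This proves (7) for all $s$ above a constant. For the finitely many remaining $s$, part 1 bounds the left-hand side by $(1+o(1))k^{\gamma s}R(y)$, and (7) follows from the choice of $\varepsilon$.

By (7), either $p_{i_s}=0$ or $-\ln p_{i_s}-y>s\kappa/\alpha_3$. In the lattice case, the number $-\ln p_{i_s}-y$ is a multiple of $\delta$. In all cases, therefore,
$$p_{i_s}\le e^{-y}e^{-\lceil s\kappa/\alpha_3\rceil_\delta}.$$
Substitution in (3) gives
$$G\ge r\,e^{-y}\big(1-\Phi_\delta(\alpha_3)\big).$$
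The last factor is a positive constant by Lemma 4, and $r\ge\varepsilon R(y)/2$ for large $N$. Finally, (6) gives $R(y)e^{-y}=(1+o(1))c(\alpha)N^{-1/2}e^{-NE(\alpha)}$, where $E(\alpha)\le E(\alpha_1)$ and $c$ is bounded away from zero on $[\alpha_1,\alpha_2]$. ∎

Our main result follows.

**Theorem 4.** *Let $k\ge2$, let $P$ be a non-uniform distribution with positive entries on a finite alphabet, and let $\alpha^*$ be given by (4). For blocks of length $N$, we have $L_{BV}>L_\sqcup$ whenever $N$ is sufficiently large, and*
$$\lim_{N\to\infty}-\frac1N\ln(L_{BV}-L_\sqcup)=\lim_{N\to\infty}-\frac1N\ln(L_++1-L_\sqcup)=D(P_{\alpha^*}\|P).$$

*Proof.* Theorems 1 and 3 and the continuity of $E$ give $G=e^{-NE(\alpha^*)+o(N)}$. Since $L_{BV}-L_\sqcup=G-(L_++1-L_{BV})$, it remains to show that $L_++1-L_{BV}=o(G)$.

Fix $\alpha\in(0,\alpha^*)$. Each block with $S\le Nm(\alpha)$ has $P_\alpha^N$-probability at least $e^{-N\eta(\alpha)}$, so there are at most $e^{N\eta(\alpha)}$ such blocks. Since $\eta(\alpha)<\ln|\mathcal X|$, this number is less than $\lfloor n/(2k^2)\rfloor$ for large $N$. Every other block satisfies
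$$P^N(\mathbf x)=P_\alpha^N(\mathbf x)\,Z(\alpha)^Ne^{-(1-\alpha)S(\mathbf x)}\le P_\alpha^N(\mathbf x)\,e^{-NE(\alpha)}.$$
Lemma 3 now gives $L_++1-L_{BV}\le e^{-NE(\alpha)}$. This is $o(G)$, because $E(\alpha)>E(\alpha^*)$. ∎

**Remark 1.** Some hypothesis on the source is necessary. For uniform sources, the upper and lower bounds of [1, Section 2] coincide, so $L_{BV}=L_\sqcup$. At the other extreme, if $n\ge k+k^2$ is fixed and $p_1\to1$, then $L_{BV}\to2$ and $L_\sqcup\to1$.

We now turn to the entropic upper bound for arbitrary finite sources. For $d\ge1$, let
$$M^{(d)}_l=\begin{cases}A_l,&l<d,\\A_{d+1},&l\ge d.\end{cases}$$
These are the counts obtained when all strings of length $d$ are bare. Since $A_l-k^dA_{l-d}=A_{d+1}$ for $l>d$, formula (1) can be written as
$$M_l(b)=\Big(1-\sum_d\mu_d\Big)A_l+\sum_d\mu_dM_l^{(d)},\qquad\mu_d=b_dk^{-d}. \tag{8}$$
This identity also holds for real $b_d$.

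For real $z\ge k$, choose $d$ with $A_{d+1}\le z<A_{d+2}$, and put $\lambda=(z-A_{d+1})/k^{d+1}\in[0,1)$. Define
$$Q_l(z)=(1-\lambda)M_l^{(d)}+\lambda M_l^{(d+1)},\qquad f(z)=1+\sum_{l\ge1}\Big(1-\frac{Q_l(z)}z\Big).$$
We have $0\le Q_l(z)\le z$, with $Q_l(z)=z$ for $l>d$. Finally, let
$$c_k=1+\frac1k-\log_k\frac{e\,k^2\ln k}{(k-1)^2}.$$

**Lemma 7.** *We have $\limsup_{z\to\infty}(f(z)-\log_kz)=c_k$, whether $z$ ranges over the reals or over the integers. The uniform source on $n\ge k$ symbols satisfies $L_\sqcup\ge f(n)$.*

*Proof.* Since $Q_d(z)=A_{d+1}-(z-A_{d+1})/k$, we have
$$f(z)=d+1+\frac1k-\frac1z\Big(\sum_{l<d}A_l+\frac{k+1}kA_{d+1}\Big).$$
The expression in parentheses equals $k^{d+2}/(k-1)^2+O(d)$. With $u=z/k^d$, this gives
$$f(z)-\log_kz=1+\frac1k-\log_ku-\frac{k^2}{(k-1)^2u}+o(1).$$
The main term has maximum $c_k$, attained at $u^*=k^2\ln k/(k-1)^2$. Since $k/(k-1)<u^*<k^2/(k-1)$, the integer $\lfloor u^*k^d\rfloor$ lies in $[A_{d+1},A_{d+2})$ for large $d$. This proves the first claim.

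For the second, let $d$ correspond to $z=n$, and set $V(M)=M_1+\dots+M_d+M_{d+1}/k$. Since $T(r)=\max\{0,1-r/n\}$, Lemma 1 gives
$$L_\sqcup\ge d+1+\frac1k-\frac1n\max_bV(M(b)).$$
The difference $V(M^{(j+1)})-V(M^{(j)})$ equals $(d-j)k^{j+1}$ for $j\le d$ and is non-positive for $j>d$. Also, $V((A_l)_l)=V(M^{(d+2)})$. By (8),
$$V(M(b))\le V(M^{(d)})=V(M^{(d+1)})=V(Q(n)).$$
Substituting this bound and using $Q_{d+1}(n)=n$, we obtain $L_\sqcup\ge f(n)$. ∎

**Theorem 5.** *For every $k\ge2$, with the supremum taken over finite sources,*
$$\lim_{u\to0}\ \sup_{\mathbf p:\ p_1\le u}\big(L_\sqcup-H_k(\mathbf p)\big)=c_k .$$

*Proof.* By Lemma 7, uniform sources show that the limit is at least $c_k$.

For the converse, fix $\varepsilon\in(0,1)$ and let $p_1$ be small. Put $z_i=1/((1-\varepsilon)p_i)$, and let $d_i,\lambda_i$ be the associated parameters. For each $i\le n$, place weight $(1-\lambda_i)/z_i$ on $d_i$ and weight $\lambda_i/z_i$ on $d_i+1$. Let $\mu_d$ be the total weight on $d$. Then $\sum_d\mu_d=1-\varepsilon$, so the sequence $b_d=\lfloor k^d\mu_d\rfloor$ is admissible.

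By (1), rounding down reduces $M_l$ by less than one, and does not reduce it if $\mu_l=0$. If $p_1$ is small enough, then $\varepsilon A_l\ge1$ whenever $\mu_l>0$. Hence (8) gives, for every $l$,
$$M_l(b)\ge\sum_{i=1}^n\frac{Q_l(z_i)}{z_i}.$$
Each summand lies in $[0,1]$. It follows that the $M_l(b)$ largest probabilities add up to at least $\sum_ip_iQ_l(z_i)/z_i$. By Lemmas 1 and 7,
$$L_\sqcup\le\sum_ip_if(z_i)\le H_k(\mathbf p)+\log_k\frac1{1-\varepsilon}+c_k+o(1),$$
uniformly as $p_1\to0$. Letting $\varepsilon\to0$ completes the proof. ∎

## 5. The Exponent of Lattice Sources

For fixed $k$, the parameter $\alpha^*$ depends on the source only through its span. For $\delta>0$, write
$$\alpha^*=\frac{\ln k}{\delta\,\beta(\delta)}.$$
We show that $\beta$ is a devil's staircase. Similar staircases describe the rotation numbers of contracted rotations, and the covering argument below is modeled on that of Laurent and Nogueira [14].

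**Theorem 6.** *The function $\beta$ is continuous and non-increasing, and maps $(0,\infty)$ onto itself. It takes each positive rational value on an interval of positive length, and each positive irrational value at exactly one point. The set of $\delta$ for which $\beta(\delta)$ is irrational has Hausdorff dimension zero.*

*Proof.* For $w>0$, let
$$F(\delta,w)=\sum_{s\ge2}A_se^{-\delta\lceil sw\rceil},\qquad F^+(\delta,w)=\sum_{s\ge2}A_se^{-\delta(\lfloor sw\rfloor+1)}.$$
Both series converge exactly when $\delta w>\kappa$. In that region, $F$ is left-continuous in $w$ and has right limit $F^+$. By Lemma 4, $\delta\beta(\delta)>\kappa$, and $F(\delta,w)$ is greater than $1$ for $w<\beta(\delta)$ and less than $1$ for $w>\beta(\delta)$. Hence
$$\beta(\delta)=w\iff F^+(\delta,w)\le1\le F(\delta,w). \tag{9}$$

For fixed $w$, both series decrease continuously and strictly from $\infty$ to $0$ as $\delta$ runs through $(\kappa/w,\infty)$. They coincide if $w$ is irrational, and $F^+<F$ if $w$ is rational. Thus (9) gives the stated level sets. Since $F$ is non-increasing in $\delta$, so is $\beta$. Being monotone and onto, $\beta$ is continuous.

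Now restrict $\delta$ to a compact subinterval of $(0,\infty)$. There $\beta$ is bounded, and $ke^{-\delta\beta(\delta)}\le\rho$ for some $\rho<1$. For $q\ge2$, the fractions with denominator at most $q$ cut the range of $\beta$ into $O(q^2)$ gaps.

Suppose that $\delta<\delta'$ and that $\beta(\delta),\beta(\delta')$ are irrational numbers in the same gap. By (9), $F(\delta,\beta(\delta))=F(\delta',\beta(\delta'))=1$. The ceilings in these two series agree for $s\le q$, and the terms with $s>q$ add up to $O(\rho^q)$. For $s\le q$, each term of the first series exceeds the corresponding term of the second. The terms with $s=2$ alone differ by at least a constant times $\delta'-\delta$. Therefore $\delta'-\delta=O(\rho^q)$.

The points with irrational $\beta(\delta)$ are thus covered by $O(q^2)$ sets of diameter $O(\rho^q)$. Letting $q\to\infty$ shows that they form a set of dimension zero. ∎

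**Remark 2.** Let $P=(1-q,q)$ with $0<q<1/2$. Then $\delta=\ln((1-q)/q)$, and $P_{\alpha^*}$ gives the rarer letter probability $1/(1+k^{1/\beta(\delta)})$. By Theorem 6, the distribution $P_{\alpha^*}$ is locally constant at almost every $q$.

For example, take $k=2$ and $\theta=q/(1-q)$. For $w=1$, condition (9) reads $\theta a(\theta)\le1\le a(\theta)$, which holds throughout $0.25\le q\le0.28$. For all these sources,
$$L_{BV}-L_\sqcup=\exp\Big(-N\,D\big((\tfrac23,\tfrac13)\,\big\|\,P\big)+o(N)\Big).$$

## 6. Concluding Remarks

A bare word adds one codeword at its own length and removes an increasing number at greater lengths. By weighing these effects, we have found the exact exponential rate at which the code of Bruno and Vaccaro approaches the optimum on non-uniform memoryless sources. The same counting formula gave an entropic lower bound that is sharp above an explicit threshold, and the worst-case redundancy in the limit $p_1\to0$.

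Theorem 4 leaves the subexponential factor undetermined. It would also be interesting to extend it to Markov sources. Lemmas 1–3 hold for every finite source, so the main task would be to replace Lemmas 5 and 6.

## References

1. R. Bruno, U. Vaccaro. Entropic bounds on the average length of codes with a space. arXiv:2405.06379, 2024.
2. E. T. Jaynes. Note on unique decipherability. *IRE Trans. Inf. Theory* 5 (1959).
3. A. D. Wyner. An upper bound on the entropy series. *Inf. Control* 20 (1972).
4. N. Alon, A. Orlitsky. A lower bound on the expected length of one-to-one codes. *IEEE Trans. Inf. Theory* 40 (1994).
5. C. Blundo, R. De Prisco. New bounds on the expected length of one-to-one codes. *IEEE Trans. Inf. Theory* 42 (1996).
6. W. Szpankowski, S. Verdú. Minimum expected length of fixed-to-variable lossless compression without prefix constraints. *IEEE Trans. Inf. Theory* 57 (2011).
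7. I. Kontoyiannis, S. Verdú. Lossless data compression at finite blocklengths. arXiv:1212.2668, 2012.
8. G. A. Miller. Some effects of intermittent silence. *Amer. J. Psychol.* 70 (1957).
9. W. Szpankowski. Asymptotic average redundancy of Huffman (and other) block codes. *IEEE Trans. Inf. Theory* 46 (2000).
10. R. G. Gallager. Variations on a theme by Huffman. *IEEE Trans. Inf. Theory* 24 (1978).
11. M. Golin, Y. Zhang. A dynamic programming approach to length-limited Huffman coding. arXiv:0806.4899, 2008.
12. R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31 (1960).
13. V. V. Petrov. On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.* 10 (1965), 287–298.
14. M. Laurent, A. Nogueira. Rotation number of interval contracted rotations. arXiv:1704.05130, 2017.
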